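\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}

\title{\textbf{A short proof of Brunel's inequality\\ for polytopal density support}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Brunel proved an exponential deviation inequality, at the rate $r(\ln n)/n$, for the smallest polytope with $r$ vertices that contains a uniform sample from a polytope with $r$ vertices. We give a half-page proof, which uses only Fubini's theorem and Markov's inequality. It also replaces the dimension-dependent prefactor of the inequality by $1$. We then derive Brunel's theorem on adaptive estimation, with proofs of all the estimates it needs.
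\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,\ldots,X_n$ be independent and uniformly distributed in an unknown convex body of $\R^d$, $d\geq 2$, which is to be recovered from these points. The classical estimator is their convex hull. The study of its missing volume goes back to R\'enyi and Sulanke \cite{RS} and Efron \cite{Efron}. B\'ar\'any and Larman \cite{BL} showed that the expected missing volume has order $n^{-2/(d+1)}$ for a smooth body and $(\ln n)^{d-1}/n$ for a polytope.

Brunel \cite{B} found that the power of the logarithm need not grow with the dimension. If the support is a polytope in $[0,1]^d$ with at most $r$ vertices, then the smallest such polytope containing the sample has an error of at most $4dr(\ln n)/n$, up to a term of order $1/n$ with an exponential tail. This is the main theorem of \cite{B} (Theorem~1 there). It is also the basis for an estimator that adapts to an unknown $r$.

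The original proof rounds both the estimator and the true support to polytopes with vertices on a grid, by means of an approximation lemma from \cite{B13}. Rounding may expel sample points, so the rounded estimator must then be enlarged, and the errors of all these replacements must be tracked. The survey \cite{Bsurvey} describes the same method, and we know of no simpler proof in the literature.

We keep the grid but replace each vertex of the estimator by a whole grid cell containing it. The convex hull of these $r$ cells still contains the sample, and Fubini's theorem shows that the volume has grown by at most $2d/n$. A sum over the $n^{dr}$ choices of cells then bounds an exponential moment of the error.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:poly} states the main theorem and compares our argument with earlier ones. Sections~\ref{sec:convex} and~\ref{sec:adapt} state the risk bound for the convex hull and the adaptation theorem. The proofs are in Section~\ref{sec:proofs}. The main theorem is proved entirely within Section~\ref{ssec:main}.

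\section{Notation and Definitions}\label{sec:notation}

We write $U=[0,1]^d$, $e_1,\ldots,e_d$ for the canonical basis, $\|\cdot\|$ for the Euclidean norm and $B_2^d$ for its closed unit ball. Lebesgue measure is $|\cdot|$, symmetric difference is $\triangle$, and $I(\cdot)$ is an indicator. For a compact set $G$ and $h>0$, let
\[
G^h=G+[-h,h]^d .
\]

A convex body is a compact convex set of positive volume. Let $\mathcal K$ be the class of convex bodies in $\R^d$, and $\mathcal P_\infty$ the class of those contained in $U$. For an integer $r\geq d+1$, let $\mathcal P_r\subseteq\mathcal P_\infty$ consist of the polytopes with at most $r$ vertices.

The symbols $\PP_G$ and $\E_G$ refer to an i.i.d.\ uniform sample $X_1,\ldots,X_n$ in $G$. As in \cite{B}, they denote outer probability and expectation if an estimator is not chosen measurably. The convex hull of the sample is $\hat K_n$. Finally, $A\lesssim_\vartheta B$ means that $A\leq cB$ for a constant $c$ depending only on $\vartheta$.

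\section{Estimation of polytopes}\label{sec:poly}

\subsection{Upper bound}

Among the convex hulls of at most $r$ points of $U$ that contain the sample, let $\hat P_n^{(r)}$ be any one of minimum volume. It exists by compactness. This is the maximum likelihood estimator of \cite{B}. We allow it to have volume zero so that it is also defined for $n\leq d$.

\begin{theorem}\label{thm:main}
Let $r\geq d+1$, $n\geq 2$ and $P\in\mathcal P_r$. Then
\begin{equation}\label{eq:moment}
\E_P\left[\exp\left(\frac n2\,|\hat P_n^{(r)}\triangle P|\right)\right]\leq \mathrm e^{2d}n^{dr}\leq n^{2dr}.
\end{equation}
Consequently,
\begin{equation}\label{eq:tail}
\PP_P\left[n\left(|\hat P_n^{(r)}\triangle P|-\frac{4dr\ln n}{n}\right)\geq x\right]\leq \mathrm e^{-x/2},\qquad \forall x>0.
\end{equation}
\end{theorem}

Theorem~1 of \cite{B} is \eqref{eq:tail} with an additional factor, depending on $d$, on the right-hand side. The bounds on the risk follow at once.

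\begin{corollary}\label{cor:risk}
Under the same assumptions, for every $q>0$,
\[
\E_P\big[|\hat P_n^{(r)}\triangle P|\big]\leq\frac{4dr\ln n}{n}
\qquad\text{and}\qquad
\E_P\big[|\hat P_n^{(r)}\triangle P|^q\big]\lesssim_q\left(\frac{dr\ln n}{n}\right)^q.
\]
\end{corollary}

\subsection{Relation to earlier proofs}

We take two ideas from \cite{B}: counting on a grid of mesh $1/n$, and bounding the symmetric difference by twice the missed volume. We dispense with the approximation of the true support, the two-sided Hausdorff approximation of the estimator, and the triangle inequalities that connect them.

We also dispense with the approximation lemma of \cite{B13}. Its constant, $K_1=2d^{d+1}(3/2)^d|B_2^d|$ in that paper, enters the proof in \cite{B} through the prefactor $\mathrm e^{4K_1}$. A later version of the covering argument \cite[Theorem~1 and Lemma~2]{B17}, written for the convex hull, obtains the corresponding estimate from Steiner's formula and the monotonicity of intrinsic volumes. Here we use only that a line meets a convex set in an interval.

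The general principles behind our proof are standard. Approximation from outside is the bracketing device of likelihood theory, see Wong and Shen \cite{WS}. The sum over a finite class of sets containing the sample is the ``Occam's razor'' bound of Blumer et al.\ \cite{BEHW}. Lemma~\ref{lem:slice} iterates the familiar formula for the volume of a convex set plus a segment. Our contribution is the choice of outer approximations that makes these facts sufficient.

One might instead try Vapnik--Chervonenkis theory. Kupavskii \cite{Kup} bounded the VC dimension of polytopes with $r$ vertices by counting sign patterns of polynomials. However, Kalmanovich and Kontorovich \cite{KK} show that this dimension has order $r\ln r$ for each fixed $d\geq4$. Inserting it in the usual bounds therefore does not give the linear dependence on $r$ in \eqref{eq:tail}.

\section{Estimation of convex bodies}\label{sec:convex}

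Adaptation requires one more bound, which plays no part in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:hull}
For all $n\geq1$ and $K\in\mathcal K$,
\[
\E_K\big[|K\setminus\hat K_n|\big]\lesssim_d |K|\,n^{-\frac{2}{d+1}}.
\]
\end{theorem}

This result is classical \cite{BL}. In \cite[Theorem~4]{B} it is deduced from Groemer's inequality \cite{Groemer} and the known asymptotics for a ball. We include a direct proof only so that the next theorem rests on no quoted estimate. The proof combines the comparison between caps and inscribed symmetric bodies, which underlies \cite{BL}, with Dudley's construction of circumscribed polytopes \cite{Dudley}.

\section{Adaptive estimation}\label{sec:adapt}

Fix $C\geq 8d+4$ and let $R_n=\lfloor n^{(d-1)/(d+1)}\rfloor$. Brunel's selection rule, an instance of Lepski's method \cite{Lepski}, is
\[
\hat r=\min\left\{r\in\{d+1,\ldots,n\}:\ |\hat P_n^{(r)}\triangle\hat P_n^{(s)}|\leq\frac{Cs\ln n}{n}\ \text{ for } s=r,\ldots,n\right\},
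\]
with $\min\emptyset=\infty$. Set $\hat P_n^{adapt}=\hat P_n^{(\hat r)}$ if $\hat r\leq R_n$, and $\hat P_n^{adapt}=\hat K_n$ otherwise.

\begin{theorem}\label{thm:adapt}
For all $n\geq2$, $d+1\leq r\leq\infty$ and $P\in\mathcal P_r$,
\[
\E_P\big[|\hat P_n^{adapt}\triangle P|\big]\lesssim_{d,C}\min\left(\frac{r\ln n}{n},\ (\ln n)\,n^{-\frac2{d+1}}\right).
\]
\end{theorem}

This is Theorem~5 of \cite{B}, where $C$ is a fixed constant larger than $16d+16/(d+1)$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{ssec:main}

\begin{lemma}\label{lem:slice}
If $G\subseteq\R^d$ is compact and convex and $h>0$, then $|U\cap(G^h\setminus G)|\leq 2dh$.
\end{lemma}

\begin{proof}
Pass from $G$ to $G^h$ by adding the segments $[-he_k,he_k]$, $k=1,\ldots,d$, one at a time. All the intermediate sets are convex. At step $k$, a line parallel to $e_k$ either misses the current set and gains nothing, or meets it in an interval whose length grows by $2h$. By Fubini's theorem, each step adds volume at most $2h$ inside $U$.
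\end{proof}

Cut $U$ into $n^d$ closed cubes of side $1/n$, called cells. Let $\mathcal Q$ be the family of convex hulls of $r$ cells, repetitions allowed. It has at most $n^{dr}$ members.

Write $\hat P=\hat P_n^{(r)}$. For each vertex of $\hat P$ choose a cell containing it, and let $\hat Q\in\mathcal Q$ be the convex hull of the chosen cells. Then
\[
\hat P\subseteq\hat Q\subseteq U\cap\hat P^{1/n},
\]
because the last set is convex and contains every chosen cell. Also $|\hat P|\leq|P|$, since $P$ is a candidate in the definition of $\hat P$. Hence $|\hat P\setminus P|\leq|P\setminus\hat P|$, and Lemma~\ref{lem:slice} gives
\[
\tfrac12\,|\hat P\triangle P|\leq|P\setminus\hat P|\leq|P\setminus\hat Q|+\frac{2d}{n}.
\]
Since $\hat Q$ belongs to $\mathcal Q$ and contains the sample,
\[
\mathrm e^{n|\hat P\triangle P|/2}\leq \mathrm e^{2d}\sum_{Q\in\mathcal Q}\mathrm e^{n|P\setminus Q|}\,I(X_1,\ldots,X_n\in Q).
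\]
Each term of the sum has expectation at most $1$, because $|P|\leq1$ and so
\[
\PP_P[X_1,\ldots,X_n\in Q]=\left(1-\frac{|P\setminus Q|}{|P|}\right)^n\leq \mathrm e^{-n|P\setminus Q|}.
\]
This proves the first inequality in \eqref{eq:moment}. The second holds since $\mathrm e^2<2^3\leq n^r$. Markov's inequality at the level $n^{2dr}\mathrm e^{x/2}$ gives \eqref{eq:tail}. \qed

\subsection{Proof of Corollary \ref{cor:risk}}

The first bound follows from \eqref{eq:moment} by Jensen's inequality. For the second, let $Z$ be the positive part of $n|\hat P_n^{(r)}\triangle P|-4dr\ln n$. Integrating \eqref{eq:tail} gives $\E_P[Z^q]\leq2^q\Gamma(q+1)$, which suffices because $dr\ln n\geq1$. \qed

\subsection{Proof of Theorem \ref{thm:hull}}

Let $\kappa=(2d)^{-d}$. Given a convex body $A$, take affine coordinates in which a largest simplex in $A$ has vertices $0,e_1,\ldots,e_d$. Replacing $e_k$ by $x\in A$ multiplies the volume of the simplex by $|x_k|$, so $[0,1/d]^d\subseteq A\subseteq[-1,1]^d$. Thus every convex body $A$ contains a parallelepiped of volume at least $\kappa|A|$. As the theorem is affine invariant, we may also assume that $K\subseteq U$ and that $K$ contains a cube of volume $\kappa$.

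For $\varepsilon>0$, let $L(\varepsilon)$ be the convex hull of the centers of all parallelepipeds in $K$ of volume at least $\varepsilon$. It is a compact, possibly empty, subset of $K$.

\begin{lemma}\label{lem:wet}
For every $\varepsilon>0$:
\begin{enumerate}
\item[(i)] $\PP_K[x\notin\hat K_n]\leq(d+1)2^d\exp(-n\varepsilon/2^d)$ for all $x\in L(\varepsilon)$;
\item[(ii)] $|K\setminus L(\varepsilon)|\lesssim_d\varepsilon^{2/(d+1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Cut one of these parallelepipeds into $2^d$ congruent parallelepipeds meeting at its center $c$. Every closed half-space with $c$ on its boundary contains one of the pieces. So if $c\notin\hat K_n$, some piece contains no sample point, which has probability at most $2^d\exp(-n\varepsilon/2^d)$. By Carath\'eodory's theorem, $x$ is a convex combination of $d+1$ centers, and (i) follows.

(ii) We may assume $\varepsilon<\kappa$, so that $L=L(\varepsilon)$ is not empty and $\delta=\varepsilon^{1/(d+1)}<1$. Write each $x\in K\setminus L$ as $x=\pi_x+t_xu_x$, where $\pi_x$ is the nearest point of $L$, $t_x>0$ and $\|u_x\|=1$. Put
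\[
z_x=\pi_x+u_x,\qquad H_x=\{w\in\R^d:\langle w-\pi_x,u_x\rangle\geq0\}.
\]
The interior of $H_x$ misses $L$. Hence $K\cap H_x$ contains no parallelepiped of volume at least $\varepsilon$, and so $|K\cap H_x|\leq\varepsilon/\kappa$.

Choose a maximal set $Y\subseteq K\setminus L$ such that the points $z_y$, $y\in Y$, are pairwise more than $\delta$ apart. Each $z_y$ is at distance $1$ from $L$. The open balls of radius $\delta/2$ around these points are therefore disjoint subsets of $[-2,3]^d\cap(G^\delta\setminus G)$, where $G=L+(1-\delta/2)B_2^d$. By Lemma~\ref{lem:slice}, rescaled, their total volume is $\lesssim_d\delta$. Thus $\#Y\lesssim_d\delta^{1-d}$.

Let $x\in K\setminus L$ with $t_x>\delta^2$, and take $y\in Y$ with $\|z_x-z_y\|\leq\delta$. Set $a=\pi_x-\pi_y$ and $b=u_x-u_y$. Since $\pi_x,\pi_y\in L$, we have $\langle a,u_x\rangle\geq0\geq\langle a,u_y\rangle$. Consequently, all three terms on the left of
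\[
\|a\|^2+2\langle a,b\rangle+\|b\|^2=\|z_x-z_y\|^2\leq\delta^2
\]
are nonnegative. It follows that $\langle a,u_y\rangle\geq-\langle a,b\rangle\geq-\delta^2/2$ and $\langle u_x,u_y\rangle=1-\|b\|^2/2\geq1/2$. Hence
\[
\langle x-\pi_y,u_y\rangle=\langle a,u_y\rangle+t_x\langle u_x,u_y\rangle\geq\frac{t_x-\delta^2}{2}>0,
\]
that is, $x\in H_y$. So $K\setminus L$ is covered by $L^{\delta^2}\setminus L$ and the half-spaces $H_y$, $y\in Y$. By Lemma~\ref{lem:slice},
\[
|K\setminus L|\leq2d\delta^2+\#Y\cdot\varepsilon/\kappa\lesssim_d\delta^2. \qedhere
\]
\end{proof}

Let $L_0=K$ and $L_j=L(2^dj/n)$ for $j\geq1$. These sets decrease and are eventually empty. By Fubini's theorem and Lemma~\ref{lem:wet},
\[
\E_K\big[|K\setminus\hat K_n|\big]=\sum_{j\geq0}\int_{L_j\setminus L_{j+1}}\PP_K[x\notin\hat K_n]\,dx
\lesssim_d\sum_{j\geq0}\mathrm e^{-j}\left(\frac{j+1}{n}\right)^{\frac2{d+1}}\lesssim_d n^{-\frac2{d+1}}.
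\]
Since $|K|\geq\kappa$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:adapt}}

The loss is at most $1$, so we may assume $n\geq d+1$.

Suppose first that $r\leq R_n$, so that the minimum in the statement is $r(\ln n)/n$. For $s\geq r$ we have $P\in\mathcal P_s$, and \eqref{eq:tail} with $x=2s\ln n$ gives
\[
\PP_P\left[|\hat P_n^{(s)}\triangle P|\geq\frac{Cs\ln n}{2n}\right]\leq n^{-s}.
\]
The union of these events over $s=r,\ldots,n$ has probability at most $\sum_{s\geq3}n^{-s}\leq1/n$. Outside this union, the triangle inequality gives $\hat r\leq r$. Then $\hat P_n^{adapt}=\hat P_n^{(\hat r)}$, and $|\hat P_n^{(\hat r)}\triangle\hat P_n^{(r)}|\leq Cr(\ln n)/n$ by the definition of $\hat r$. By Corollary~\ref{cor:risk},
\[
\E_P\big[|\hat P_n^{adapt}\triangle P|\big]\leq\frac{(C+4d)\,r\ln n+1}{n}.
\]

Now suppose that $r>R_n$, so that the minimum is $(\ln n)n^{-2/(d+1)}$. Here we follow \cite{B}. Almost surely, $\hat K_n$ has positive volume and its number $V_n$ of vertices lies between $d+1$ and $n$. For $s\geq V_n$ we have $\hat P_n^{(s)}=\hat K_n$. Hence $\hat r\leq V_n$, and in both cases of the definition of $\hat P_n^{adapt}$,
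\[
|\hat P_n^{adapt}\triangle P|\leq\frac{CV_n\ln n}{n}+|P\setminus\hat K_n|.
\]
The sample points are almost surely distinct, and then a point is a vertex exactly when it lies outside the convex hull of the others. This gives Efron's identity \cite{Efron},
\[
\frac{\E_P[V_n]}{n}=\PP_P[X_n\notin\hat K_{n-1}]=\frac{\E_P\big[|P\setminus\hat K_{n-1}|\big]}{|P|}.
\]
Theorem~\ref{thm:hull}, applied with $n-1$ and with $n$ points, now yields
\[
\E_P\big[|\hat P_n^{adapt}\triangle P|\big]\lesssim_{d,C}(\ln n)\,n^{-\frac2{d+1}},
\]
which completes the proof. \qed

\end{document}
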